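# Square-root convergence rates without momentum for the subdifferentiable distributed Dykstra's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pang's distributed Dykstra's algorithm, a node without a proximal oracle stores one affine minorant of its function and merges it with one new tangent at each step. If the gradient is $L$-Lipschitz, the known bounds allow order $L$ steps for halving the duality gap. We show that for stiff functions this worst case is exceptional. For a quadratic penalty of weight $L$, the unmodified algorithm gains a constant factor every $O(\sqrt L)$ steps for most $L$ and almost every start, although for some $L$ it is slow from almost every start. If an arbitrary convex function with $M$-Lipschitz gradient is added, then $O(\sqrt{LM})$ steps suffice, from every start and in every dimension, provided that the steps carry random errors. These errors may be exponentially small. The dependence on $L$ is sharp, and the rate extends to asynchronous networks with time-varying graphs.

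## 1. Introduction

Let $X$ be a finite dimensional Hilbert space and $(V,E)$ a connected graph. Each node $i\in V$ holds a point $\bar x_i\in X$ and a convex function $f_i:X\to\mathbb R$. The distributed Dykstra's algorithm of Pang [Pan18a, Pan18b, Pan18c] solves

$$\min_{x\in X}\ \sum_{i\in V}F_i(x),\qquad F_i(x):=f_i(x)+\tfrac12\|x-\bar x_i\|^2, \tag{1.1}$$

by block ascent on the dual. An edge averages the estimates at its endpoints. A node either takes a proximal step or improves a stored affine minorant of $f_i$ using one new tangent. We call the latter a *two-cut step*, and study it for the following functions. The node index is omitted when only one node is involved.

**Assumption 1.1.** There are $L\ge M\ge1$ and an affine subspace $S\subset X$ such that $F-\frac L2d(\cdot,S)^2$ is convex and has an $M$-Lipschitz gradient.

The algorithm is not given $L$, $M$ or $S$.

**Example 1.2.** Assumption 1.1 holds in the following cases.

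1. $f=\varphi+\frac L2d(\cdot,S)^2$, where $\varphi$ is convex and $\nabla\varphi$ is $(M-1)$-Lipschitz. This is a smooth objective with a penalty for the constraint $x\in S$.
2. $f$ is a convex quadratic, and the two largest distinct eigenvalues of its Hessian satisfy $\lambda_1\ge1+\lambda_2$. Take $L=\lambda_1$ and $M=1+\lambda_2$.

The smooth test functions in [Pan18c, Section 6] have Hessians $vv^T+rI$. They are of the first kind when $\|v\|^2\ge 1+r$.

### 1.1. Bundle methods and step size dynamics

A two-cut step is a null step of a proximal bundle method with Kiwiel's aggregation [Kiw83]. For smooth functions, the analyses of null steps in [DG23] and, most recently, [LZ26] give step counts that are at least linear in $L$. Square-root rates are known for methods with further ingredients, such as auxiliary sequences [Lan15] or line searches combined with averaging of lower models [DFR18].

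The two-cut step is also a Polyak step whose target value is too low and keeps rising. Orabona and D'Orazio [OD25] showed that a fixed low target causes instability and cycles. For the exact target, He, Gao, Jiang, Udell and Zhang [HGJ+25] showed that their worst-case trajectory is unstable, and proposed that floating-point errors help the method escape it.

Chaos in relaxed steepest descent, and the speedup observed with it, are described in [PWZ00, Chapter 7]; see also [RS02]. Kalousek [Kal17] and Altschuler and Parrilo [AP24] obtain acceleration for quadratic and for separable functions, respectively, by drawing inverse step sizes from an arcsine law tuned to the spectrum. In our setting the algorithm produces the long steps by itself.

### 1.2. Convergence rates of the distributed Dykstra's algorithm

By [Pan18c, Lemma 2.9(2)], a two-cut step on a function with $L$-Lipschitz gradient multiplies the local duality gap by at most $1-c/L$. Linear convergence on a network is deduced from this in [Pan18c, Theorem 3.3]. The factor is sharp up to the constant, as we shall see. Yet the experiments in [Pan18c] found two-cut steps sometimes doing better than exact proximal steps. This suggests the following question.

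$$\text{Is }1-c/L\text{ the rate at which two-cut steps typically converge?} \tag{1.2}$$

### 1.3. Contributions of this paper

The answer to (1.2) is no when $L/M$ is large. Let $h_n$ be the duality gap at a single node after $n$ steps.

In Section 3 we treat $f=\frac L2d(\cdot,S)^2$ with exact steps. Almost every start has the same asymptotic rate $R(L)$. This rate is at least of order $L^{-1/2}$ for most $L$, but is at most $2/L$ along an unbounded sequence of $L$. So a random start alone cannot guarantee acceleration.

In Section 4 we prove the main result. Suppose that Assumption 1.1 holds and that the weight in each step has an independent relative error, uniform on $[-\sigma,\sigma]$. Then from every start,

$$\mathbb E\,h_n\le\exp\Big(-\frac{c\,n}{\sqrt{LM}}\Big)h_0\qquad\text{for all }n\ge C\log(1/\sigma).$$

The constants are absolute, and $\sigma$ may be anywhere between $\exp(-c\sqrt{L/M})$ and $\frac12\sqrt{M/L}$. The function need not be quadratic, separable or twice differentiable. We also show that $\sqrt L$ cannot be improved.

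In Section 5 we extend the rate to (1.1) with asynchronous schedules and time-varying graphs.

The mechanism is that the stiff component of the iterate approximately follows Newton's method for $v^2+1=0$. It is classical that $v=\cot\theta$ turns this method into angle doubling. A long run of zeros in the binary expansion of the angle produces a long step. The proofs adapt standard tools from dynamics, namely invariant cones and shadowing [KH95] and the comparison of parameter derivatives with phase derivatives [BC85].

### 1.4. Notation

The letters $c,C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, are absolute unless stated otherwise. A superscript $+$ marks a quantity after one step.

## 2. Algorithm statement and preliminaries

Consider one node, with $f$ differentiable. Let $x^*$ and $F^*$ be the minimizer and minimum value of $F$. The node stores an affine function $\ell\le f$. Its estimate and duality gap are

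$$x:=\bar x-\nabla\ell,\qquad h:=F^*-\min\big(\ell+\tfrac12\|\cdot-\bar x\|^2\big).$$

We call $(x,h)$ the *state*, and put

$$G:=f(x)-\ell(x)=F(x)-F^*+h,\qquad g:=\nabla f(x)-\nabla\ell=\nabla F(x).$$

**Algorithm 2.1** (Two-cut step). Given $\omega\in[\frac12,\frac32]$, let $\tilde\ell$ be the tangent of $f$ at $x$, and set

$$\gamma:=\min\{1,\ \omega G/\|g\|^2\},\qquad \ell^+:=(1-\gamma)\ell+\gamma\tilde\ell. \tag{2.1}$$

If $g=0$, take $\gamma=1$.

We call the step *exact* if $\omega=1$. Then $\gamma$ maximizes the new dual value, and $x^+$ minimizes $\max\{\ell,\tilde\ell\}+\frac12\|\cdot-\bar x\|^2$. This is [Pan18c, Algorithm 2.4], with the intercept of $\ell^+$ chosen to preserve the optimal value of that subproblem. The factor $\omega$ models an error in computing the quotient in (2.1). For every $\omega$, the function $\ell^+$ is a minorant of $f$.

**Lemma 2.2.** *We have $\|x-x^*\|^2\le2h$, and*

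$$x^+=x-\gamma g,\qquad h^+=h-\gamma G+\tfrac12\gamma^2\|g\|^2\le h-\big(1-\tfrac\omega2\big)\gamma G, \tag{2.2}$$

*with equality if $\gamma<1$.*

*Proof.* The function $\ell+\frac12\|\cdot-\bar x\|^2$ equals $F^*-h+\frac12\|\cdot-x\|^2$ and minorizes $F$. Evaluating it at $x^*$ gives the first claim. The step adds $\gamma(G+\langle g,\cdot-x\rangle)$ to it. Minimize the sum and use $\gamma\|g\|^2\le\omega G$. ∎

**Algorithm 2.3** (Distributed Dykstra's algorithm). Node $i$ stores an affine $\ell_i\le f_i$ and a multiplier $v_i\in X$, where $\sum_iv_i=0$. Its estimate is $x_i:=\bar x_i-v_i-\nabla\ell_i$. There are two operations.

- A *burst* at node $i$ consists of $K$ steps of Algorithm 2.1, with $f=f_i$ and $\bar x=\bar x_i-v_i$.
- An *edge step* on $\{i,j\}\in E$ adds $\frac12(x_i-x_j)$ to $v_i$ and subtracts it from $v_j$. This replaces $x_i$ and $x_j$ by their average.

A *round* is any list of at most $\bar w$ operations that contains a burst at every node and whose edges connect $V$. The lists are fixed in advance and may differ between rounds.

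We shall use the following elementary estimate twice. Let $W_m$ be the binary word consisting of a one followed by $m\ge1$ zeros.

**Lemma 2.4.** *If $2m\le n\le2^m$, then $n$ independent fair bits contain $W_m$ with probability at least $n2^{-m-3}$. If $W_m$ starts at the $j$-th binary digit after the point of $\Theta/\pi$, then $|\cos(2^{j-1}\Theta)|\le\pi2^{-m-1}$.*

*Proof.* The expected number of occurrences is $\mu=(n-m)2^{-m-1}\le1$. Occurrences at two different positions are either incompatible or independent. Bonferroni's inequality gives probability at least $\mu-\mu^2/2\ge\mu/2$. For the second claim, the fractional part of $2^{j-1}\Theta/\pi$ lies in $[\frac12,\frac12+2^{-m-1}]$. ∎

## 3. Convergence rates when the function is a quadratic penalty

In this section $f=\frac L2d(\cdot,S)^2$ with $L\ge2$, and all steps are exact. Let $U$ be the space of normals to $S$. Every affine minorant of $f$ has its slope in $U$. "Almost every start" refers to Lebesgue measure on the slope and intercept of $\ell$.

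We have $x-x^*\in U$, so

$$g=(L+1)(x-x^*),\qquad h=G-\frac{\|g\|^2}{2(L+1)}.$$

The condition $\ell\le f$ is equivalent to $G\ge\|g\|^2/(2L)$. After an exact step, $\ell^+(x^+)=\tilde\ell(x^+)$. Therefore

$$G^+=\tfrac L2\gamma^2\|g\|^2,\qquad g^+=\big(1-(L+1)\gamma\big)g.$$

Define $\zeta:=2(\gamma^{-1}-L-1)/L$. Its possible values are the numbers in $[-2,2-2/L]$. As long as $g\ne0$, the formulas above give

$$\zeta^+=\max\Big\{-2,\ \zeta^2-2-\frac2L\Big\},\qquad g^+=\frac{L\gamma\zeta}2\,g. \tag{3.1}$$

This is a quadratic map with a flat piece; maps of this type are studied in [GZ94]. The value $\zeta=-2$ means that $\gamma=1$. Such a step at least halves $h$, by (2.2) and $G\ge h$.

Start from any state with $\zeta=-2$ and $g\ne0$, and define

$$R(L):=\liminf_{n\to\infty}\Big(-\frac1n\log h_n\Big)\in[0,\infty].$$

This depends only on $L$, because the next state is unique up to scaling and an isometry of $U$.

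**Theorem 3.1** (Exact steps).

1. *For every $L$ and almost every start, $\liminf_n(-\frac1n\log h_n)=R(L)$.*
2. *For every $L$, some start has $h_n\ge e^{-2n/L}h_0>0$ for all $n$. Moreover, $R(L)\le2/L$ for arbitrarily large $L$.*
3. *For all sufficiently large $L_0$ and all $T\ge1$, the set*
$$\big\{L\in[L_0,2L_0]:R(L)<1/(T\sqrt{L_0})\big\}$$
*has measure at most $Ce^{-cT}L_0$.*

*Proof.* Define $t>0$ by $1/L=t^2(3+2t^2)$, and put $a=\sqrt{1+t^2}$ and $b=2a^2$. Then $b^2-b=2+2/L$, so the quadratic in (3.1) has fixed points $b$ and $1-b$. Under $\zeta=b\cos\psi$, it becomes

$$\psi\mapsto2\arcsin(a\sin\psi)\qquad\text{on }\{a|\sin\psi|<1\}. \tag{3.2}$$

The absolute slope of (3.2) is $2J(\psi)$, where

$$J(\psi):=\Big(1-\frac{t^2}{a^2\cos^2\psi}\Big)^{-1/2}\ge a.$$

**Part 1.** The map (3.2) has two branches on $[0,\pi]$. The set on which it can be iterated $n$ times therefore has measure at most $\pi a^{-n}$. Hence almost every $\zeta_0$ reaches $-2$. Only countably many $\zeta_0$ pass through $0$ on the way, and all others arrive with $g\ne0$. For a fixed slope with $g\neq0$, the value $\zeta_0$ depends diffeomorphically on the intercept wherever $\zeta_0>-2$. The claim follows.

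**Part 2.** At the fixed point $\zeta=1-b$ we have $\gamma^{-1}=L\zeta^2/2$, so $g^+=g/\zeta$. Each step then multiplies $h$ by $(b-1)^{-2}$. This is at least $e^{-2/L}$, since $b-2\le2/(3L)$.

Let $\zeta_n(L)$ be the orbit of $\zeta_0=-2$ under (3.1). The map strictly decreases every point of $[b-1,2]$. So for any $L'$ there is an $n\ge1$ with $\zeta_n(L')<b(L')-1$. For this $n$, we have $\zeta_n(L)\to2$ and $b(L)-1\to1$ as $L\to\infty$. By continuity, $\zeta_n(L)=b(L)-1$ for some $L>L'$. The next iterate is the fixed point $1-b$. This orbit never visits $0$, as it would then return to $-2$ periodically. Thus $R(L)\le2/L$.

**Part 3.** The range $L\in[L_0,2L_0]$ corresponds to a subinterval of $t\in[t_0,2t_0]$, where $t_0$ has order $L_0^{-1/2}$ and $|dL/dt|=O(L_0/t_0)$. Let $n=\lfloor T\sqrt{L_0}\log2\rfloor$. If the orbit of $-2$ returns to $-2$ within $n$ steps, then $R(L)\ge(\log2)/n$. It suffices to show that the remaining values of $t$ have measure $O(t_0e^{-cT})$.

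Define $\mathcal T_t$ on $[-\frac\pi2,\frac\pi2]$ by (3.2), with the values $\pm\pi$ where $\pm a\sin\psi\ge1$. Extend it by $\mathcal T_t(\psi+\pi)=\mathcal T_t(\psi)+2\pi$. This map is continuous and nondecreasing. It sends its flat pieces and $\pi\mathbb Z$ into $\pi\mathbb Z$, and

$$|\mathcal T_t(\psi)-2\psi|\le2\arctan t\le2t.$$

Put

$$\psi_1=2\arcsin\Big(t\sqrt{\tfrac{2+t^2}{1+t^2}}\Big),\qquad\psi_{j+1}=\mathcal T_t(\psi_j).$$

Until the first return, $\zeta_j=b\cos\psi_j$. So the remaining values of $t$ lie in

$$\mathcal O:=\{t\in[t_0,2t_0]:\psi_n(t)\notin\pi\mathbb Z\}.$$

On $\mathcal O$ we have $a|\cos\psi_j|>t$ for all $j<n$. Differentiating in $t$ gives

$$\dot\psi_{j+1}=2J(\psi_j)\Big(\dot\psi_j+\frac{t\tan\psi_j}{a^2}\Big)\ge2J(\psi_j)(\dot\psi_j-1).$$

Hence $\dot\psi_{j+1}-2\ge2J(\psi_j)(\dot\psi_j-2)$. Since $\dot\psi_1\to2\sqrt2$ as $t\to0$, the function $\Theta:=2^{1-n}\psi_n$ satisfies

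$$\dot\Theta\ge\frac12\prod_{j=1}^{n-1}J(\psi_j)\qquad\text{on }\mathcal O. \tag{3.3}$$

The continuous function $\psi_n$ crosses each level outside $\pi\mathbb Z$ only upward. So $\Theta$ is nondecreasing, and it is injective on $\mathcal O$. Summing the errors in $\psi_{j+1}=2\psi_j+O(t)$ backward from $n$ gives

$$|\psi_j-2^{j-1}\Theta|\le2t\qquad(1\le j\le n). \tag{3.4}$$

In particular, $0<\Theta\le10t_0$.

Choose $m$ with $10t_0\le\pi2^{-m}<20t_0$. Let $Z(\Theta)$ count the occurrences of $W_m$ within digits $m+1,\dots,n-1$ of $\Theta/\pi$. By Lemma 2.4 and (3.4), an occurrence at position $j$ gives $|\cos\psi_j|\le12t$, and so $J(\psi_j)\ge1+c$. Changing variables by (3.3),

$$|\mathcal O|\le2\int_0^{\pi2^{-m}}(1+c)^{-Z(\Theta)}\,d\Theta.$$

On this interval, the digits after the $m$-th are independent and fair. Those counted by $Z$ include at least $cT-C$ disjoint blocks of length $2^m$. Each block contains $W_m$ with probability at least $1/8$. The integral is therefore $O(t_0e^{-cT})$. ∎

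## 4. Square-root convergence when the steps carry small errors

Throughout this section Assumption 1.1 holds, and $\varepsilon:=\sqrt{M/L}$.

### 4.1. An angle that nearly doubles

Translate so that $x^*=0$ and $F^*=0$. Write $x=(u,y)\in U\oplus U^\perp$, where $U$ is the space of normals to $S$. After absorbing affine terms,

$$F(u,y)=\tfrac L2\|u\|^2+\Phi(u,y),$$

where $\Phi$ is convex, $\nabla\Phi$ is $M$-Lipschitz, $\Phi(0)=0$ and $\nabla\Phi(0)=0$. In particular, $\|\nabla\Phi\|^2\le2M\Phi$.

Let $u_*(y)$ minimize $F(\cdot,y)$, and put $\Psi(y):=F(u_*(y),y)$. Strong convexity in $u$ shows that $u_*$ is $\varepsilon^2$-Lipschitz. Hence $\nabla\Psi(y)=\nabla_y\Phi(u_*(y),y)$ is $2M$-Lipschitz, and $\|\nabla\Psi\|^2\le2M\Psi$.

For a state with $h>0$, define

$$w:=u-u_*(y),\qquad H:=h+\Psi(y),\qquad\cot\theta:=\|w\|\sqrt{\frac L{2H}},\qquad q:=\frac{\varepsilon^2}{\sin^22\theta},$$

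where $\theta\in(0,\frac\pi2]$. Set $q=\infty$ if $w=0$ or $h=0$. We have

$$G=\frac H{\sin^2\theta}+\mathcal R,\qquad g=(Lw+\xi,\ r), \tag{4.1}$$

where $\xi=\nabla_u\Phi(u,y)-\nabla_u\Phi(u_*,y)$, $r=\nabla_y\Phi(u,y)$ and

$$\mathcal R=\int_0^1\big\langle\nabla_u\Phi(u_*+\tau w,y)-\nabla_u\Phi(u_*,y),\,w\big\rangle\,d\tau.$$

These satisfy $0\le\mathcal R\le\frac M2\|w\|^2$ and $\|(\xi,r-\nabla\Psi(y))\|\le M\|w\|$.

The number $q$ has two roles. It bounds the progress of a step from below, and it bounds the deviation from angle doubling from above.

**Lemma 4.1.** *Every step satisfies $h^+\le\big(1-\frac{\min\{q,1\}}{32M}\big)h$.*

*Proof.* We may assume $h>0$ and $g\neq0$. From (4.1),

$$\|g\|\le2L\|w\|+\sqrt{2MH}=\sqrt{2LH}\,(2\cot\theta+\varepsilon).$$

Hence

$$\frac{G^2}{H\|g\|^2}\ge\frac1{2L(\sin2\theta+\varepsilon)^2}\ge\frac{\min\{q,1\}}{8M}.$$

Since $h\le H\le G$, we have $\gamma G/h\ge\min\{1,\omega G^2/(H\|g\|^2)\}$. Now use (2.2) and $\omega(1-\omega/2)\ge1/4$. ∎

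Next, let the state and $\omega$ be locally Lipschitz functions of a real parameter. A dot denotes the derivative, which exists almost everywhere. When $q<\infty$, put $\nu:=w/\|w\|$ and

$$A:=\frac{2|\dot\theta|}{\sin2\theta}+|\dot\omega|,\qquad s:=\frac{|\dot H|}H+\sqrt{\frac MH}\,\|\dot y\|,\qquad B:=\frac s{\cos\theta}+\|\dot\nu\|.$$

After the step, $A^+$ means $2|\dot\theta^+|/\sin2\theta^+$. The cone condition $B\le A$ limits how fast the other variables move relative to the angle.

**Lemma 4.2.** *There is an absolute $\delta_0>0$ with the following property. Suppose that $\varepsilon\le\delta_0$, $q\le\delta_0$ and $|\omega-1|\le\varepsilon$. Put $\eta:=q+\varepsilon$.*

*(a) We have $\gamma<1$ and $H^+=(1+O(q))H$.*

*Suppose also that $q^+\le\delta_0$. Then $\cos2\theta\ne0$. Put $\vartheta:=\theta^+$ if $\cos2\theta>0$, and $\vartheta:=\pi-\theta^+$ otherwise.*

*(b) We have $\vartheta=2\theta+O(\eta\sin2\theta)$ and $\eta/\cos\theta^+=O(\eta+\sqrt{q^+})$.*

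*(c) At almost every parameter value where $B\le A$ and $\dot\theta\,\dot\omega=0$,*

$$\dot\vartheta=2\dot\theta+\dot\omega\sin2\theta+O(\eta A\sin2\theta),\qquad A^+=\frac{(1+O(\eta))A}{\cos\theta^+},\qquad B^+\le\frac{B+O(\eta A)}{\cos\theta^+}.$$

*Proof.* We assume $B\le A$ throughout. For (a) and (b) this is no restriction, since a constant family can be used.

Write $Z\prec z$ if $\|Z\|=O(z)$ and $\|\dot Z\|=O(zA)$. This relation is compatible with sums and products. The logarithmic derivatives of $H$, $\|w\|$, $\sin\theta$, $\cos\theta$ and $\omega$ are $O(A)$, and $\nu\prec1$. Both $\varepsilon\cot\theta$ and $\varepsilon\tan\theta$ are at most $2\sqrt q$. Using $\|w\|=\sqrt{2H/M}\,\varepsilon\cot\theta$ and $s\le A\cos\theta$, we get

$$\|w\|=O\big(\sqrt{H/M}\big),\qquad\|\dot y\|\le\sqrt{H/M}\,A,\qquad\|\dot y\|/\|w\|=O(A/\varepsilon). \tag{4.2}$$

**Step 1: The weight.** The derivatives of $r$ and $\xi$ are $O(M(\|\dot w\|+\|\dot y\|))$, and that of $\mathcal R$ is $O(M\|w\|(\|\dot w\|+\|\dot y\|))$. So (4.2) gives

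$$r\prec\sqrt{MH},\qquad\frac\xi{L\|w\|}\prec\varepsilon,\qquad\frac{\mathcal R}{L\|w\|^2}\prec\varepsilon,\qquad\frac{\|r\|^2}{L^2\|w\|^2}\prec q.$$

By (4.1), $G=(1+Z_1)H/\sin^2\theta$ and $\|g\|^2=2LH(1+Z_2)\cot^2\theta$, where $Z_1,Z_2\prec\eta$. Thus $\omega G/\|g\|^2=O(q/M)<1$, and

$$\gamma=\frac{1-\alpha}{2L\cos^2\theta},\qquad\alpha-(1-\omega)\prec\eta,\qquad\gamma\prec\frac qM,\qquad\gamma G\prec qH. \tag{4.3}$$

**Step 2: The variables $y$ and $H$.** We have $y^+-y=-\gamma r\prec q\sqrt{H/M}$. Along the segment from $y$ to $y^+$, we have $\nabla\Psi\prec\sqrt{MH}$. Integrating along it and using (2.2),

$$H^+-H=\Psi(y^+)-\Psi(y)-(1-\omega/2)\gamma G\prec qH.$$

This proves (a). It also gives

$$\beta:=\tfrac12\log(H^+/H)\prec q,\qquad s^+\le s+O(qA). \tag{4.4}$$

**Step 3: The variable $w$.** Put $p:=\cos2\theta+\alpha$, so that $\dot p=O(A)$. From $w^+=w-\gamma(Lw+\xi)-(u_*(y^+)-u_*(y))$ we obtain

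$$\frac{2\cos^2\theta}{\|w\|}\,w^+=p\nu-\mathcal E,\qquad\mathcal E:=\frac{(1-\alpha)\xi}{L\|w\|}+\frac{2\cos^2\theta}{\|w\|}\big(u_*(y^+)-u_*(y)\big).$$

By (4.3), $(y^+-y)\cos^2\theta/\|w\|\prec\varepsilon\tan\theta=O(1)$. Since $u_*$ is $\varepsilon^2$-Lipschitz and $\|\xi\|\le M\|w\|$, (4.2) gives

$$\|\mathcal E\|=O(\varepsilon^2),\qquad\|\dot{\mathcal E}\|=O(\varepsilon A).$$

The new angle satisfies

$$\cot\theta^+=\frac{\|p\nu-\mathcal E\|}{e^\beta\sin2\theta}. \tag{4.5}$$

Now assume $q^+\le\delta_0$. We claim that $|p|\ge\varepsilon$ and $p/\cos2\theta\in[\frac12,2]$. This is clear if $|\cos2\theta|\ge\frac12$. Otherwise $q\le2\varepsilon^2$, so $\alpha=O(\varepsilon)$. Also

$$\cot\theta^+\ge\tfrac12\sin2\theta^+\ge\varepsilon/(2\sqrt{\delta_0}).$$

Then (4.5) gives $|p|\ge c\varepsilon/\sqrt{\delta_0}$, and the claim follows for small $\delta_0$.

The vector $z:=\mathcal E/p$ therefore satisfies $\|z\|=O(\varepsilon)$ and $\|\dot z\|=O(\varepsilon A/|p|)$. As $\nu^+=\pm(\nu-z)/\|\nu-z\|$,

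$$\|\dot\nu^+\|\le\|\dot\nu\|+O(\varepsilon A/|p|). \tag{4.6}$$

Because $\langle\nu,\dot\nu\rangle=0$, the derivative of $\|\nu-z\|$ is $O(\|z\|\|\dot\nu\|+\|\dot z\|)$. Hence $p\|\nu-z\|-p\prec\varepsilon$. Formula (4.5) becomes

$$\vartheta=\arg\big(\cos2\theta+\alpha'+\mathrm i\,e^\beta\sin2\theta\big),\qquad\alpha'-(1-\omega)\prec\eta. \tag{4.7}$$

It also shows that $\cos\theta^+$, $|p|$ and $|\cos2\theta|$ are within constant factors of one another.

**Step 4: The angle.** For $\alpha',\beta=O(\eta)$, the partial derivatives of $\arg(\cos\psi+\alpha'+\mathrm ie^\beta\sin\psi)$ in $\psi$, $\alpha'$ and $\beta$ are

$$1+O(\eta),\qquad-(1+O(\eta))\sin\psi,\qquad O(\sin\psi),$$

respectively. With (4.4) and (4.7), this gives the formulas for $\vartheta$ and $\dot\vartheta$.

For the second estimate in (b), if $|\cos2\theta|\ge\frac12$ then $\cos\theta^+\ge c$. Otherwise $\eta=O(\varepsilon)$, and $\varepsilon/\cos\theta^+\le2\sqrt{q^+}$.

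Finally, $\sin\theta^+=(1+O(\eta))\sin2\theta$. If $\dot\theta\,\dot\omega=0$, then $|\dot\theta^+|=(1+O(\eta))A\sin2\theta$. This gives the formula for $A^+$. The bound on $B^+$ follows from (4.4) and (4.6). ∎

### 4.2. The square-root rate

Subscripts now count steps. Put $Q_k:=q_0+\dots+q_k$ and $I:=[1-\sigma,1+\sigma]$. In the next result only the first step is random, and all later steps may be exact.

**Proposition 4.3.** *There are absolute constants $\delta,C_1>0$ such that the following holds. Let $0<\sigma\le\varepsilon/2$ and $C_1\log(1/\sigma)\le N\le\delta/\varepsilon$. Fix a starting state and any $\omega_1,\dots,\omega_{N-1}\in I$. If $\omega_0$ is uniform on $I$, then*

$$\mathbb P(Q_N\ge\delta)\ge cN\varepsilon.$$

*Proof.* Take $\delta\le\delta_0/3$ sufficiently small. The constants in $O(\cdot)$ below do not depend on $\delta$. We may assume $q_0<\delta$, so that $\Lambda:=\sin2\theta_0\ge\varepsilon$. Use $t=\omega_0$ as the parameter.

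**Step 1: The cone condition persists.** By Lemma 4.2(a), $q_k$ is continuous as a map into $(0,\infty]$ wherever $Q_{k-1}<3\delta$. By induction, $\min\{Q_k,3\delta\}$ is continuous on $I$. So $\Omega_k:=\{Q_k<3\delta\}$ is open in $I$.

On $\Omega_k$, for $k\le N$, we have $\sum_{j<k}\eta_j\le4\delta$. Initially $A_0=1$ and $B_0=0$. As long as $B_j\le A_j$, Lemma 4.2(c) gives

$$B_{j+1}/A_{j+1}\le B_j/A_j+O(\eta_j).$$

So the cone condition holds through step $k$. The same lemma gives, almost everywhere on $\Omega_k$,

$$A_j\le2A_k\quad(j\le k),\qquad A_k\sin2\theta_k\le2^{k+1}\Lambda. \tag{4.8}$$

**Step 2: A nearby doubling orbit.** On $\Omega_k$, let $\tau_k$ be the product of the signs of $\cos2\theta_j$ over $j<k$. It is locally constant. On $\Omega_{k+1}$ define the error $e_k$ by

$$e_0:=\vartheta_0-2\theta_0-(t-1)\Lambda,\qquad e_k:=\tau_k(\vartheta_k-2\theta_k)\quad(k\ge1).$$

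The signed angles $\phi_k:=\tau_k\theta_k$ satisfy, modulo $\pi$,

$$\phi_1\equiv2\theta_0+(t-1)\Lambda+e_0,\qquad\phi_{k+1}\equiv2\phi_k+e_k\quad(k\ge1). \tag{4.9}$$

By Lemma 4.2,

$$e_k=O(\eta_k\sin2\theta_k)=O(\varepsilon),\qquad\dot e_k=O(\eta_kA_k\sin2\theta_k). \tag{4.10}$$

Let $\chi$ equal $1$ on $[0,\delta]$, equal $0$ on $[2\delta,\infty]$, and be affine in between. Extend $\chi(Q_{k+1})e_k$ by zero outside $\Omega_{k+1}$. The result is locally Lipschitz on $I$. Define

$$\Theta(t):=2\theta_0+(t-1)\Lambda+\sum_{k=0}^{N-1}2^{-k}\chi(Q_{k+1})\,e_k.$$

We estimate $\dot\Theta$. Since $|\dot q_j|\le2q_jA_j$, (4.8) shows that on $\Omega_{k+1}$ the derivative of $\chi(Q_{k+1})$ is

$$O\big(A_k+\delta^{-1}q_{k+1}A_{k+1}\big).$$

Lemma 4.2(b),(c) gives $\eta_kA_{k+1}=O(\sqrt\delta\,A_k)$. Combining these with (4.8) and (4.10),

$$\frac d{dt}\big[\chi(Q_{k+1})e_k\big]=O\big((\eta_k+\delta^{-1/2}q_{k+1})\,2^k\Lambda\big).$$

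Only indices with $Q_{k+1}<3\delta$ contribute at a given $t$. Summing gives $\dot\Theta=(1+O(\sqrt\delta))\Lambda$. For small $\delta$,

$$\Lambda/2\le\dot\Theta\le2\Lambda\qquad\text{almost everywhere on }I. \tag{4.11}$$

Suppose that $Q_N(t)<\delta$. Then all the cutoffs equal $1$, and (4.9) and (4.10) give

$$2^{j-1}\Theta-\phi_j\equiv\sum_{k=j}^{N-1}2^{j-1-k}e_k=O(\varepsilon)\qquad(1\le j\le N).$$

Also $|\cos\phi_j|\ge\frac12\sin2\theta_j>\varepsilon/(2\sqrt\delta)$. For small $\delta$, we conclude that

$$Q_N(t)<\delta\quad\Longrightarrow\quad|\cos(2^{j-1}\Theta(t))|>2\varepsilon\ \text{ for all }1\le j\le N. \tag{4.12}$$

**Step 3: Counting digits.** Choose $m$ with $\varepsilon/2<2^{-m}\le\varepsilon$. By (4.11), $\Theta(I)/\pi$ contains a dyadic interval of length $2^{-l}\ge\sigma\Lambda/(4\pi)$. Both $l$ and $m$ are $O(\log(1/\sigma))$. For large $C_1$ we thus have $N-l\ge N/2\ge2m$. Also $N\le2^m$.

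On the dyadic interval, digits $l+1,\dots,N$ are independent and fair. By Lemma 2.4, they contain $W_m$ on a fraction at least $N\varepsilon/32$ of it. At these points the conclusion of (4.12) fails. By (4.11), the corresponding values of $t$ have measure at least $cN\varepsilon\sigma$. ∎

**Theorem 4.4** (Square-root rate). *There are absolute constants $c_0,C_0>0$ such that the following holds. Suppose that Assumption 1.1 holds, that*

$$\exp\big(-c_0\sqrt{L/M}\big)\le\sigma\le\tfrac12\sqrt{M/L}, \tag{4.13}$$

*and that the $\omega_k$ are independent and uniform on $[1-\sigma,1+\sigma]$. Then, for every starting minorant,*

$$\tfrac12\mathbb E\|x_n-x^*\|^2\le\mathbb E\,h_n\le\exp\Big(-\frac{c_0\,n}{\sqrt{LM}}\Big)h_0\qquad\text{for all }n\ge C_0\log(1/\sigma).$$

*Proof.* Let $N=\lceil C_1\log(1/\sigma)\rceil$. If $c_0$ is small, (4.13) gives $N\le\delta/\varepsilon$. On the event $Q_N\ge\delta$, Lemma 4.1 gives $h_{N+1}\le e^{-\delta/(32M)}h_0$. The gap never increases, so Proposition 4.3 yields

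$$\mathbb E\,h_{N+1}\le(1-cN\varepsilon/M)\,h_0.$$

This holds from every state. Apply it conditionally to $\lfloor n/(N+1)\rfloor$ consecutive blocks. For large $C_0$, there are at least $n/(4N)$ of them. Finally, $\varepsilon/M=1/\sqrt{LM}$. ∎

The theorem gives an asymptotic rate for functions with no global structure.

**Corollary 4.5.** *Let $f$ be convex with Lipschitz gradient, and $C^2$ near $x^*$. Let $\lambda_1>\lambda_2$ be the two largest distinct eigenvalues of $\nabla^2f(x^*)$, with $\lambda_2:=0$ if there is only one. Put $L=\lambda_1$ and $M=2+\lambda_2$. If $L\ge M$ and the errors are as in Theorem 4.4, then almost surely*

$$\limsup_{n\to\infty}\frac1n\log h_n\le-\frac{c_0}{\sqrt{\lambda_1(2+\lambda_2)}}.$$

*Proof.* Let $P$ project onto the top eigenspace. The Hessian of $F-\frac L2\|P(\cdot-x^*)\|^2$ at $x^*$ has spectrum in $[1,1+\lambda_2]$. Cutting off the Taylor remainder outside a small ball shows that this function agrees near $x^*$ with a convex function having an $M$-Lipschitz gradient.

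The weights $\gamma$ are bounded below because $\nabla f$ is Lipschitz. By Lemma 2.2, all orbits therefore stay in this neighborhood after a deterministic number of steps. The proof of Theorem 4.4 uses the algorithm only through (2.1) and Lemma 2.2 along these orbits, so it applies from then on. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

The next result shows that the power of $L$ in Theorem 4.4 is sharp.

**Proposition 4.6.** *Let $X=\mathbb R$, $f(x)=\frac L2x^2$ and $\bar x=0$, with $L$ sufficiently large. Let the $\omega_k$ be independent and uniform on $I$, where $0\le\sigma\le1/(2\sqrt L)$. Then some start with $h_0>0$ has $\mathbb P(h_n\ge h_0/2)\ge1/2$ for all $n\le c\sqrt L$.*

*Proof.* Here $M=1$ and $H=h$. Fix the $\omega_k$ and $h_0=1$, and take the parameter to be $\theta_0$, uniform on $(0,\frac\pi2)$. If $q_0<\delta$, then $x_0^2\le8\delta$. So $G_0\ge g_0^2/(2L)$, and the state comes from a minorant of $f$. We count all other values of $\theta_0$ as part of the event $Q_n\ge\delta$.

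In dimension one, $\|p\nu-\mathcal E\|=|p-\nu\mathcal E|$. So (4.7) holds for one of $\vartheta=\theta^+$ or $\vartheta=\pi-\theta^+$, with no condition on $q^+$. As in Step 1 of Proposition 4.3, we get $|\dot\theta_k|\ge2^{k-1}$ almost everywhere on $\{Q_{k-1}<\delta\}$.

When $\gamma<1$, writing $z=\cot^2\theta$ and $\kappa=L+1$, we have

$$\gamma=\frac{\omega(L+\kappa z)}{2\kappa^2z},\qquad z^+=\frac{z(1-\kappa\gamma)^2}{1-(1-\omega/2)\gamma(1+\kappa z/L)}.$$

Thus $z^+$ is a rational function of $z$ of degree at most two. Each value of $\theta_k$ therefore has at most $2^k$ preimages in $\{Q_{k-1}<\delta\}$. On this event $\theta_k$ has density at most $4/\pi$, so

$$\mathbb E\big[\min\{q_k,\delta\};\,Q_{k-1}<\delta\big]=O(\varepsilon).$$

Summing over $k\le n$, with $Q_{-1}:=0$, gives $\mathbb P(Q_n\ge\delta)=O((n+1)\varepsilon/\delta)$. This is at most $1/2$ for $n=\lfloor c\sqrt L\rfloor$. On $\{Q_n<\delta\}$, Lemma 4.2(a) gives $h_n\ge1/2$. Average over the $\omega_k$ and choose $\theta_0$ by Fubini's theorem. ∎

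## 5. Square-root convergence on time-varying graphs

We return to Algorithm 2.3, with $|V|\ge2$. Suppose that each $F_i$ satisfies Assumption 1.1 with the same $L$ and $M$, and with its own subspace $S_i$. The case $S_i=X$ is allowed. Let $P_i$ project onto the normal space $U_i$ of $S_i$.

Let $D\subset X^V$ be the diagonal, so that $D^\perp=\{\mathbf v:\sum_iv_i=0\}$. Define

$$\rho:=\min\Big\{\sum_{i\in V}\big\langle v_i,(M\,\mathrm{Id}+LP_i)^{-1}v_i\big\rangle:\ \mathbf v\in D^\perp,\ \|\mathbf v\|=1\Big\}\in(0,1].$$

The duality gap of the network is

$$\Gamma:=\min\sum_iF_i-\sum_i\min\big(\ell_i+\tfrac12\|\cdot-\bar x_i\|^2+\langle v_i,\cdot\rangle\big).$$

As in Lemma 2.2, $2\Gamma$ bounds the sum of the squared distances from the $x_i$ to the solution of (1.1). Let $\Gamma_n$ be the gap after $n$ rounds.

**Theorem 5.1** (Distributed rate). *Suppose that the errors are as in Theorem 4.4 and that $K\ge C_0\log(1/\sigma)$. There is a $c>0$, depending only on $|V|$ and $\bar w$, such that*

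$$\mathbb E\,\Gamma_n\le\Big(1-c\rho\min\Big\{1,\frac K{\sqrt{LM}}\Big\}\Big)^n\Gamma_0.$$

*If the sum of the spaces $U_i$ is direct, then $\rho\ge\rho_0/M$, where $\rho_0>0$ depends only on those spaces.*

In the latter case, for any admissible $K\le\sqrt{LM}$, each node needs $O(\sqrt L)$ gradients to halve the expected gap, with the other parameters fixed. If $\sigma$ is a negative power of $L$, bursts of length $O(\log L)$ are enough.

*Proof.* In this proof, constants may depend on $|V|$ and $\bar w$. Let $\hat x_i$ minimize $F_i+\langle v_i,\cdot\rangle$, and let $h_i$ be the gap of node $i$ for this local problem. The function

$$\mathcal D(\mathbf v):=\sum_i\min(F_i+\langle v_i,\cdot\rangle)$$

has gradient $\hat{\mathbf x}$, and its maximum on $D^\perp$ is $\min\sum_iF_i$. Each $\frac12\langle\cdot,(M\,\mathrm{Id}+LP_i)\cdot\rangle-F_i$ is convex. By conjugacy, $\mathcal D$ is $\rho$-strongly concave on $D^\perp$. Using $\|\hat x_i-x_i\|^2\le2h_i$, we get

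$$\Gamma\le\sum_ih_i+\frac{d(\hat{\mathbf x},D)^2}{2\rho}\le\frac1\rho\Big(3\sum_ih_i+d(\mathbf x,D)^2\Big). \tag{5.1}$$

For fixed $\ell_i$, the gradient of $h_i$ in $v_i$ is $\hat x_i-x_i$. Hence $\sqrt{2h_i}$ is $1$-Lipschitz in $v_i$.

Consider one round, and condition on its initial state. Assign to each edge step the squared displacement of $\mathbf x$. Assign to each burst the value of $h_i$ at its start. Let $\Sigma$ be the sum of these numbers.

An edge step reduces $\Gamma$ by exactly half its assigned number. A burst reduces $\Gamma$ by the decrease in $h_i$. Theorem 4.4 therefore shows that the expected decrease over the round is at least

$$c\min\{1,K/\sqrt{LM}\}\ \mathbb E\,\Sigma. \tag{5.2}$$

It remains to bound the initial gap by $\Sigma$. We use the edges as in the proof of [Pan18c, Theorem 3.3]. A burst moves $x_i$ by at most $2\sqrt{2h_i}$, so $\mathbf x$ stays within $O(\sqrt\Sigma)$ of its initial value. The endpoints of each edge in the round agree at some moment, and these edges connect $V$. So initially $d(\mathbf x,D)^2=O(\Sigma)$.

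Before the first burst at node $i$, the minorant $\ell_i$ is fixed and $v_i$ moves by $O(\sqrt\Sigma)$. So initially $h_i=O(\Sigma)$. Now (5.1) gives $\Sigma\ge c\rho\Gamma$, and (5.2) gives the rate.

For the last claim, the form defining $\rho$ is at least $M^{-1}\sum_i\|v_i-P_iv_i\|^2$. If the sum of the $U_i$ is direct, this form is positive definite on $D^\perp$. ∎

**Remark 5.2** (On the direct sum condition). Without some condition on the $U_i$, communication alone can require order $L$ steps, even with exact proximal steps. Take two nodes with $X=\mathbb R$, $f_i(x)=\frac L2x^2$, $\bar x_i=0$ and $v_1=-v_2=t$. Then $\Gamma=t^2/(L+1)+h_1+h_2$. Start with $h_1=h_2=0$ and $t=t_0\neq0$. An edge step that changes $t$ by $\Delta$ reduces $\Gamma$ by $\Delta^2$. To reduce $\Gamma$ by a factor of four, $t$ must move by at least $|t_0|/2$. If this takes $n$ edge steps, the Cauchy–Schwarz inequality gives $t_0^2/4\le n\Gamma_0$, so $n\ge(L+1)/4$.

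## 6. Conclusion

On stiff functions, the two-cut step of the distributed Dykstra's algorithm accelerates with no momentum, no additional memory and no knowledge of $L$. Its slow orbits are real, and for exceptional $L$ they capture almost every start. Exponentially small random errors are enough to restore the square-root rate.

We have proved sharpness in $L$ but not in $M$, and our bounds give no gain when $L$ and $M$ are comparable. It also remains open whether Theorem 5.1 holds with $K=1$, when a node may communicate between any two of its steps.
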